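\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\bar v}

\begin{document}

\title{Multiplayer DCM Bandits: Tight Minimax Regret under Action and Reward Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Shih and Chang introduced multiplayer bandits in the dependent click model (DCM) under three kinds of information asymmetry, and left matching lower bounds open. We determine the minimax regret up to absolute constants. With $M$ players, $L$ local items each, $2\le K<L^M/2$ slots and unknown termination probabilities at most $\vb$, the regret at large horizons $T$ is of order
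\[
\sqrt{\min\{1,K\vb\}\,(\vb L^M+K)\,T/m}.
\]
Here $m=1$ for common feedback and $m=M$ for independent feedback. The additive $K$ disappears if the order of the termination probabilities is known. When actions are hidden and feedback is independent, the rate holds if each player has some influence on attraction. It also holds if a skipped item is not clicked when repeated and attraction is bounded away from one. We prove that the rate can fail without such a condition.
\end{abstract}

\begin{IEEEkeywords}
dependent click model, cascading bandits, multiplayer learning, information asymmetry, minimax regret
\end{IEEEkeywords}

\section{Introduction}

In the dependent click model a user reads a list from the top, clicks on attractive items, and may leave satisfied after any click~\cite{katariya}. Wang, Shih and Chang~\cite{source} recently divided control of the list among $M$ players who cannot communicate. Each player picks one coordinate of every item, so there are $N=L^M$ joint items. The players may be unable to see each other's actions (Problem~A), may receive independent feedback (Problem~B), or both (Problem~C).

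The guarantees in~\cite{source} depend on gaps $\Delta$ between attraction probabilities. They are sums of terms $\log T/\Delta$ for Problem~A and $\log T/\Delta^2$ for Problem~B. For Problem~C the stated bound grows as $\log T\log\log T$ and has an additive term exponential in $1/\Delta^2$. That term exceeds $T$ once $\Delta$ is a small multiple of $1/\sqrt{\log T}$. No lower bound is given for any of the three problems.

\paragraph{Our Contribution.}
Let $\vb$ bound the termination probabilities, and put
\begin{equation}\label{eq:rate}
F=\min\{1,K\vb\},\qquad \Psi_m=\sqrt{F(\vb N+\kappa)T/m}.
\end{equation}
Here $\kappa=0$ if the order of the termination probabilities is known, and $\kappa=K$ otherwise. Up to terms polylogarithmic in $T$, we obtain the following.
\begin{itemize}
\item \textbf{Problem A.} A new index policy, \texttt{mDCM-MOSS}, has regret $O(\Psi_1)$.
\item \textbf{Problem B.} The players pool their samples through their actions and have regret $O(\Psi_M)$.
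\item \textbf{Problem C.} The players pool their samples through the clicks and again have regret $O(\Psi_M)$. This needs a condition weaker than the gap hypothesis of~\cite{source}. Under that hypothesis, with known order, a variant also has logarithmic regret.
\item \textbf{Lower bounds.} All three rates are optimal in $T$, $L$, $M$, $K$ and $\vb$ simultaneously, with no logarithmic gap.
\end{itemize}
This answers the lower-bound question of~\cite{source} in the minimax sense. Section~\ref{sec:problem} gives the model, Section~\ref{sec:main} the algorithms and theorems, and Section~\ref{sec:related} the related work. Proofs are in the appendices.

\section{Problem Statements}\label{sec:problem}

\subsection{Single-Agent DCM Bandits}

Each item $e$ of a set $E$ of size $N$ has an unknown attraction probability $w(e)\in[0,1]$. Each slot $k\in[K]$ has an unknown termination probability $v_k\in[0,\vb]$. The bound $\vb\in(0,1]$ is known, and $\vb=1$ is no restriction.

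A \emph{ranking} is a list $A=(a_1,\dots,a_K)$ of distinct items. In a \emph{session} the user examines the slots in order. At slot $k$ she clicks with probability $w(a_k)$. After such a click she terminates with probability $v_k$. All these draws are independent. The reward is one if she terminates, and its mean is
\[
f(A)=1-\prod_{k=1}^K\bigl(1-v_kw(a_k)\bigr).
\]
The feedback consists of the clicks and the terminating slot, if there is one. Thus termination is observed, as in~\cite{source} and unlike in~\cite{katariya}.

An optimal ranking $A^\star$ puts the $k$-th most attractive item in the slot with the $k$-th largest termination probability~\cite{katariya}. Write $f^\star=f(A^\star)$ and note that $f^\star\le F$. The regret is $R_T=\E\sum_{t\le T}(f^\star-f(A_t))$.

\subsection{Multi-Agent DCM Bandits}

Now let $E=\mathbb Z_L^M$. In each round, player $i$ chooses the $i$-th coordinate of all $K$ items. The players may fix a protocol in advance.

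\paragraph{Problem A: Action asymmetry.}
Actions are hidden, and all players see the same session.

\paragraph{Problem B: Reward asymmetry.}
Actions are seen after each round, and every player sees its own independent session.

\paragraph{Problem C: Action and reward asymmetry.}
Actions are hidden, and every player sees its own independent session.

Let $m$ be the number of sessions per round, so $m=1$ in Problem~A and $m=M$ otherwise. Throughout, $L,M\ge2$, $2\le K<N/2$, and the horizon $T\ge N/\vb$ is known. The letters $C,c$ and the symbols $O(\cdot)$ and $\lesssim$ refer to absolute constants.

\subsection{Repeated Items}

In Problem~C, players who disagree can put the same joint item in two slots. The model in~\cite{source} does not say what happens then. We give such a list no credit, setting $f(A)=0$. For the feedback, the first copy of an item behaves as usual, and later copies follow any one of three rules:
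\begin{itemize}
\item \emph{ignored}: a later copy is never clicked;
\item \emph{consistent}: an examined later copy is clicked exactly when the first was, as happens if attraction is drawn once per item and session as in~\cite{kveton,katariya};
\item \emph{fresh}: attraction is drawn again for each copy.
\end{itemize}

Let $u_i$ be the $i$-th unit vector of $\mathbb Z_L^M$ and $w_{\max}=\max_e w(e)$. The least \emph{influence} of a player is
\[
\rho=\min_{i}\max_{e}|w(e)-w(e+u_i)|.
\]
Let $\gamma=1-v_1w_{\max}$ under the ignored rule, $\gamma=1-w_{\max}$ under the consistent rule, and $\gamma=0$ under the fresh rule. Define
\[
H=\min\{4/\rho^2,\;K/\gamma\}\in[1,\infty].
\]
The players do not know $H$, and it enters only a lower-order term in Problem~C.

The analysis of Problem~C in~\cite{source} assumes that the $K+1$ largest attraction probabilities are separated by some $\Delta>0$. Taking $e$ to be the best item then gives $\rho\ge\Delta$. Hence $H\le4/\Delta^2$ under every rule.

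\section{Main Results}\label{sec:main}

\subsection{Problem A: Information Asymmetry in Actions}

We regard each item and each slot as a coin. The coin of an item is tossed when the item is examined, and a click is a success. The coin of a slot is tossed when the slot is clicked, and termination is a success.

Multiplying all the success probabilities by $1\pm\eps$ changes the reward by only $O(\eps F)$, whatever $K$ is. We therefore tune the indices for \emph{relative} accuracy. For $\eps\in(0,1]$ and $\ln^+=\max\{\ln,0\}$, let
\[
\ell(y)=1+2\ln^+\frac{1}{\eps^2(1+y)}.
\]
A coin with $y$ successes in $s$ tosses has the index
\begin{equation}\label{eq:index}
U=\min\Bigl\{b,\ \bigl(\sqrt y+\sqrt{\ell(y)}\bigr)^2/s\Bigr\},
\end{equation}
with $U=b$ if $s=0$. Items use $(b,\eps)=(1,\eps_w)$ and slots use $(b,\eps)=(\vb,\eps_v)$, where
\[
\eps_w=\sqrt{\frac{\vb N}{mFT}},\qquad \eps_v=\sqrt{\frac{K}{mFT}}.
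\]
Both lie in $[(mT)^{-1/2},1]$. As in MOSS~\cite{moss}, the confidence level falls as data accumulate. Here it is driven by successes instead of tosses, so it adapts to the unknown scale of each probability.

\begin{algorithm}[t]
\caption{\texttt{mDCM-MOSS}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each episode, until the horizon}
\STATE Let $s_x$ be the pooled number of tosses of coin $x$ so far
\STATE Compute all indices \eqref{eq:index} from the pooled counts
\STATE Form $A$ by giving the item with the $k$-th largest index to the slot with the $k$-th largest index
\REPEAT
\STATE Play $A$ until the episode's length reaches the next value in $1,2,4,\dots$
\STATE \textbf{Poll:} pool the toss and success counts of the $2K$ coins in use
\UNTIL{some coin $x$ has more than $2s_x$ pooled tosses}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the policy. Ties are broken in a fixed order. If the order of the $v_k$ is known, it replaces the order of the slot indices. In Problem~A all players hold the same counts, so polls take no time.

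\begin{theorem}\label{thm:A}
In Problem~A, \texttt{mDCM-MOSS} satisfies
\[
R_T\le C\bigl(\Psi_1+N\ln^2T\bigr).
\]
\end{theorem}

\subsection{Problem B: Information Asymmetry in Rewards}

The players now carry out each poll by announcing their own counts in binary, all at once. They start from a fixed ranking. A player sends $1$ by adding one to its coordinate in every slot, and sends $0$ by leaving it unchanged. The list is always a ranking. Feedback from these rounds is discarded, and they do not count towards the length of the episode.

\begin{theorem}\label{thm:B}
In Problem~B, \texttt{mDCM-MOSS} satisfies
\[
R_T\le C\bigl(\Psi_M+KN\ln^3T\bigr).
\]
\end{theorem}

\subsection{Problem C: Information Asymmetry in Both}

With hidden actions, bits must travel through the clicks. A \emph{probe} for player $i$ consists of two lists $A^0,A^1$ that differ only in the coordinates of player $i$, together with an event determined by the feedback. If the event has probabilities $q^0,q^1$ under the two lists, the \emph{strength} of the probe is $|\sqrt{q^0}-\sqrt{q^1}|$. Player $i$ has three probes for each item $e$.
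\begin{itemize}
\item In the \emph{shift probe}, $A^0$ is a fixed ranking that begins with $e$, and $A^1$ adds $u_i$ to all its items. The event is a click in slot~1.
\item In the two \emph{repeat probes}, $A^0=(e,e,\dots,e)$ and $A^1=(e+u_i,e,\dots,e)$. One event is a click in slot~2. The other is a click in slot~2 and none in slot~1.
\end{itemize}

\paragraph{Sending a bit.}
Let $\lambda=\ln(2MT^2)$ and $r_n=\sqrt{\lambda/n}$. A bit $z$ is sent on a set of probes with block length $n$ as follows. The team first plays a block of $n$ rounds of $A^0$ for each probe. It then plays a block of $n$ rounds of $A^z$ for each probe. Only the sender needs to know $z$.

A player's \emph{contrast} on a probe is $|\sqrt{\hat q}-\sqrt{\hat q'}|$, where $\hat q,\hat q'$ are its frequencies of the event in the two blocks. A receiver decodes $1$ exactly when some contrast exceeds $2r_n$.

\paragraph{Calibration.}
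Before learning starts, the players take turns. In its turn a player tries $n=1,2,4,\dots$, using all $3N$ of its probes. For each $n$ it first sends a test bit $1$, which the others ignore. It then sends a bit saying whether one of its own contrasts in the test exceeded $6r_n$. If so, it sends the name of such a probe and its turn ends. All its later bits use that probe alone, with that $n$.

A zero is decoded reliably however weak the probes are. This keeps the players synchronized while the strengths are unknown. After calibration they run Algorithm~\ref{alg:main}, and send their counts one player at a time in each poll.

\begin{theorem}\label{thm:C}
In Problem~C, \texttt{mDCM-MOSS} satisfies
\[
R_T\le C\bigl(\Psi_M+HMKN\ln^4T\bigr).
\]
If the repeat probes are left out, the bound holds with $4/\rho^2$ in place of $H$, and with probability at least $1-1/T$ no item is ever repeated within a list.
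\end{theorem}

On a fixed instance, a polylogarithmic bound is eventually smaller than a square-root bound. A short opening phase provides both at once. We state this with the slot order known, since the algorithm for Problem~C in~\cite{source} also ranks by attraction alone.

\begin{theorem}\label{thm:log}
Suppose that the order of the $v_k$ is known. There is a policy for Problem~C that satisfies Theorem~\ref{thm:C} and has the following further property. If the $K+1$ largest attraction probabilities are separated by an unknown $\Delta>0$, then
\[
R_T\le 1+2048N\lambda/\Delta^2
\]
whenever $T$ is large enough that $\Psi_M\ge2048N\lambda/\Delta^2$.
\end{theorem}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
In each of Problems A, B and C, and under each rule for repeats, every policy has $R_T\ge c\,\Psi_m$ on some instance with $w_{\max}\le1/4$ and $\rho\ge1/(8K)$. This holds even for a centralized, randomized learner that sees all $m$ sessions.
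\end{theorem}

These instances have $H\le256K^2$. Also, $\Psi_m\ge\vb\sqrt{NT/M}$. Comparing this with the lower-order terms in Theorems~\ref{thm:A}--\ref{thm:C} gives the minimax rate.

\begin{corollary}\label{cor:main}
Let $H_0\ge256K^2$, and suppose that
\[
T/\ln^8T\ge H_0^2M^3K^2N/\vb^2 .
\]
The minimax regret is $\Theta(\Psi_1)$ in Problem~A and $\Theta(\Psi_M)$ in Problem~B. In Problem~C it is $\Theta(\Psi_M)$ over the instances with $H\le H_0$. The implied constants are absolute.
\end{corollary}

Under the ignored rule with $\vb<1$, every instance has $H\le K/(1-\vb)$. In that case the corollary covers all instances of Problem~C. Under the fresh rule, some restriction is necessary.

\begin{proposition}\label{prop:fresh}
Consider Problem~C under the fresh rule, with $L,M,K,\vb$ fixed. There is $c'>0$, depending on these parameters, such that the minimax regret over all instances is at least $c'\sqrt{T\ln T}$ for all large $T$.
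\end{proposition}

The rate \eqref{eq:rate} has three consequences. For $\vb=1$ it is of order $\sqrt{NT/m}$, whatever the length of the list. Independent feedback is \emph{better} than common feedback, by a factor $\sqrt M$. Finally, not knowing the slot order costs a factor $\sqrt{1+K/(\vb N)}$, which matters only when $\vb$ is below $K/N$.

\section{Related Work}\label{sec:related}

\paragraph{Click-model bandits.}
Cascading and DCM bandits were introduced in~\cite{kveton} and~\cite{katariya}, and the latter assumes a known slot order. For a single agent in the cascade model ($v_k\equiv1$), Vial et al.~\cite{vial} used variance-aware indices to obtain the minimax rate $\sqrt{NT}$ up to logarithms. Our bounds have no logarithmic loss, cover unknown termination probabilities, and are tight in their size. Weighting estimation errors by the probability of observation, as in Lemma~\ref{lem:central}, is an idea from~\cite{wangchen}, and it was combined with variance in~\cite{liu}. Our index adapts MOSS~\cite{moss}, and ending an episode when a count doubles follows~\cite{jaksch}.

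\paragraph{Decentralized and multiplayer bandits.}
The three information structures are due to Chang, Jafarnia-Jahromi and Jain~\cite{cjj}, and the model studied here to~\cite{source}. For Problem~B with one slot, Chang and Lu~\cite{changlu} signal by deviating and obtain regret $O(\sqrt{NT\log T})$. Nguyen et al.~\cite{nguyen} sharpen the gap-dependent bounds and ask whether deviations can be used to pool estimates. Parada et al.~\cite{parada} pool exploration samples through continuous actions. With explicit messages, the gain from pooling is well known~\cite{hillel,wanghu}.

Our repeat probes resemble signalling by collisions~\cite{sic}. Synchronizing through a signal whose absence is reliable is used by Huang et al.~\cite{huang}. Bubeck and Budzinski~\cite{bb} found a $\sqrt{T\log T}$ cost of avoiding unobserved collisions, and Proposition~\ref{prop:fresh} is an analogue for lists.

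\section{Conclusion}

One index policy, with three ways of pooling counts, attains the minimax rate in all three multiplayer DCM problems under the conditions of Corollary~\ref{cor:main}. The rate separates the cost of finding attractive items from the cost of ordering the slots.

\paragraph{Open problems.}
We have not determined the rate of Problem~C under the fresh rule when influence can be arbitrarily small. The rates at short horizons are also open, as is the case where termination is not observed.

\appendices

\section{Important Lemmas}

Consider independent tosses of a coin with success probability $\theta$. Let $y_s$ be the number of successes among the first $s$. Write $\kl$ for the Bernoulli relative entropy. The first lemma is a maximal form of an inequality of Okamoto~\cite{okamoto}.

\begin{lemma}\label{lem:sqrt}
For $n\ge1$ and $r>0$,
\[
\PP\Bigl(\exists s\ge n:\ \bigl|\sqrt{y_s/s}-\sqrt\theta\bigr|\ge r\Bigr)\le2\exp(-nr^2).
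\]
\end{lemma}

\begin{proof}
The means $y_s/s$ form a reverse martingale. By Doob's inequality, the Chernoff bound $\exp(-n\kl(q,\theta))$ therefore bounds the probability that some mean with $s\ge n$ is at least $q>\theta$. The same holds for the lower tail. Relative entropy dominates squared Hellinger distance, so $\kl(q,\theta)\ge(\sqrt q-\sqrt\theta)^2$.
\end{proof}

\begin{lemma}\label{lem:index}
Let $\theta\le b\le1$, and let $U(s)$ be the index \eqref{eq:index} after $s$ tosses. Define
\[
Z=\sup_{s}\bigl(1-U(s)/\theta\bigr)_+,\quad D(s)=\bigl(U(s)-(1+\eps)\theta\bigr)_+,
\]
with $Z=0$ if $\theta=0$. Then $\E Z\lesssim\eps$. Moreover, for $S\ge1$,
\[
\E\sum_{n\le S} n\max_{n\le s<2n}D(s)\lesssim\frac1\eps+\ln(2S)\ln\frac2\eps,
\]
where $n$ runs over $1,2,4,\dots$.
\end{lemma}

\begin{proof}
Fix a power of two $n$, and let $s$ range over $[n,2n)$. Put $\mu=n\theta$ and $Y=\max_s|\sqrt{y_s}-\sqrt{s\theta}|$. Lemma~\ref{lem:sqrt} gives $\PP(Y\ge z)\le2\exp(-z^2/2)$.

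\textbf{Underestimation.}
Suppose $U(s)<\theta$. Then $\sqrt{y_s}+\sqrt{\ell(y_s)}<\sqrt{s\theta}$. Since $\ell\ge1$ is nonincreasing, this forces $\mu>1/2$ and $\ell(y_s)\ge\ell(2\mu)$. Using $1-z^2\le2(1-z)$,
\[
1-U(s)/\theta\le2\mu^{-1/2}\bigl(Y-\sqrt{\ell(2\mu)}\bigr)_+ .
\]
For $\mu>1/2$, the right side has expectation at most
\[
C\mu^{-1/2}\exp(-\ell(2\mu)/2)\le C\mu^{-1/2}\min\{1,4\eps^2\mu\}.
\]
These bounds decay geometrically on both sides of $\mu=\eps^{-2}$. Their sum over $n$ is $O(\eps)$.

\textbf{Overestimation.}
We have $\mu\le(\sqrt{y_s}+Y)^2$, so $(1+\mu)/(1+y_s)\le2+2Y^2$. Hence
\[
\ell(y_s)\le\ell(\mu)+2\ln(2+2Y^2).
\]
It follows that $B=Y+\max_s\sqrt{\ell(y_s)}$ satisfies $\E B^j\lesssim\ell(\mu)^{j/2}$ for $j=1,2,3$. Since $sU(s)\le(\sqrt{s\theta}+B)^2$,
\[
nD(s)\le B^2+\bigl(2B\sqrt{s\theta}-\eps s\theta\bigr)_+ .
\]
The first term has mean $O(\ln(2/\eps))$, and there are $O(\ln(2S))$ values of $n$. The second term vanishes if $\theta=0$, so assume $\theta>0$.

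If $\mu\le\eps^{-2}$, the second term is at most $2B\sqrt{2\mu}$. Its mean is at most $C\sqrt{\mu(1+\ln(\eps^{-2}/\mu))}$, and these bounds sum to $O(1/\eps)$.

If $\mu>\eps^{-2}$, then $\ell(\mu)=1$. The inequality $(x-z)_+\le x^3/z^2$ bounds the second term by $8B^3/(\eps^2\sqrt\mu)$. The means again sum to $O(1/\eps)$.
\end{proof}

\begin{lemma}\label{lem:central}
Run Algorithm~\ref{alg:main} for $T$ rounds with $m\le M$ independent sessions per round, and with polls that are exact and take no time. It makes $O(N\ln^2T)$ polls and has regret $O(\Psi_m+N\ln^2T)$.
\end{lemma}

\begin{proof}
\textbf{Episodes.}
Each completed episode at least doubles $s_x+1$ for some coin $x$. There are fewer than $2N$ coins, each tossed at most $mT\le T^2$ times. So there are $O(N\ln T)$ episodes, each with $O(\ln T)$ polls.

Order the sessions by round and then by player. Draw the tosses of each coin in advance, as an independent sequence that is read in this order. Lemma~\ref{lem:index} then defines $Z_x$ and $D_x(\cdot)$ for each coin $x$.

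Call a session \emph{live} if, when it starts, every coin $x$ has at most $2s_x$ tosses. This is determined by the earlier sessions. An episode of $d\ge2$ rounds, complete or not, passed a poll after at least $d/2$ rounds. It therefore contains at least $md/2$ live sessions. Writing $A$ for the ranking in a session,
\begin{equation}\label{eq:live}
R_T\le CN\ln T+\frac2m\,\E\sum_{\text{live sessions}}\bigl(f^\star-f(A)\bigr).
\end{equation}

\textbf{One session.}
Let $W(e)$ and $V_k$ be the indices of the current episode. Let $\tilde f$ be the reward function with these in place of $w(e)$ and $v_k$. The ranking $A$ maximizes $\tilde f$, so
\begin{equation}\label{eq:split}
f^\star-f(A)\le\bigl[f(A^\star)-\tilde f(A^\star)\bigr]+\bigl[\tilde f(A)-f(A)\bigr].
\end{equation}
Let $\pi_k(A)=\prod_{j<k}(1-v_jw(a_j))$ be the probability that slot $k$ is examined. Then $\sum_k\pi_k(A)v_kw(a_k)=f(A)\le F$. For every ranking, telescoping gives
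\begin{multline}\label{eq:tele}
\tilde f(A)-f(A)=\sum_k\pi_k(A)\bigl(V_kW(a_k)-v_kw(a_k)\bigr)\\
\times\prod_{j>k}\bigl(1-V_jW(a_j)\bigr).
\end{multline}
The last product lies in $[0,1]$. Also, $V_kW(e)\ge v_kw(e)(1-Z_k-Z_e)$. Thus the first bracket in \eqref{eq:split} is at most
\[
\Xi=\sum_k\pi_k(A^\star)v_kw(a^\star_k)\bigl(Z_k+Z_{a_k^\star}\bigr).
\]
This variable is the same in all sessions. Lemma~\ref{lem:index} gives $\E\,\Xi\lesssim F(\eps_w+\eps_v)$.

For the second bracket, fix a slot $k$ holding item $e$. Drop the arguments and write $D_x=D_x(s_x)$. Since $V\le\vb$ and $\eps_w\le1$,
\begin{align*}
VW-vw&=V(W-w)+w(V-v)\\
&\le\vb D_e+\eps_wwV+w(V-v)_+\\
&\le\vb D_e+\eps_wwv+2w(V-v)_+\\
&\le\vb D_e+2wD_k+(\eps_w+2\eps_v)wv .
\end{align*}
The last line is nonnegative, so \eqref{eq:split} and \eqref{eq:tele} yield
\begin{multline}\label{eq:session}
f^\star-f(A)\le\Xi+(\eps_w+2\eps_v)F\\
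+\sum_k\pi_k(A)\bigl(\vb D_{a_k}+2w(a_k)D_k\bigr).
\end{multline}

\textbf{Summation.}
Given the past, the coin of $a_k$ is tossed with probability $\pi_k(A)$. The coin of slot $k$ is tossed with probability $\pi_k(A)w(a_k)$. In expectation, the sum in \eqref{eq:session} is thus a charge of $\vb D_e$ per toss of item $e$ and $2D_k$ per toss of slot $k$.

A session tosses each coin at most once. Hence a toss of $x$ in a live session is among its first $2s_x+1$ tosses. Over the whole run, at most one live toss of $x$ has $s_x=0$, and at most $4n$ have $s_x\in[n,2n)$. By Lemma~\ref{lem:index}, the expected sum of $D_x$ over live tosses of $x$ is $O(1/\eps+\ln^2T)$, where $\eps$ is the parameter of that coin.

There are at most $mT$ live sessions, so \eqref{eq:live} gives
\[
R_T\lesssim FT(\eps_w+\eps_v)+\frac{\vb N}{m\eps_w}+\frac{K}{m\eps_v}+N\ln^2T .
\]
Substituting $\eps_w$ and $\eps_v$ proves the claim for $\kappa=K$.

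If the order is known, $A$ maximizes $\tilde f$ with $V_k=v_k$. The same proof then applies with $Z_k=D_k=0$ and with all terms in $\eps_v$ removed.
\end{proof}

\section{Proof of Theorems~\ref{thm:A} and~\ref{thm:B}}

\begin{proof}
In Problem~A the policy is deterministic and the feedback is common. By induction, all players compute the same ranking and the same counts. Lemma~\ref{lem:central} applies with $m=1$.

In Problem~B each player sends $4K$ integers in $[0,T]$ per poll. This makes $O(KN\ln^3T)$ bits per player in total, and each round of sending costs at most one. The remaining rounds form an initial part of the run in Lemma~\ref{lem:central} with $m=M$. Regret per round is nonnegative, so that lemma bounds their cost.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}

\begin{proof}
We may assume that $w_{\max}>0$ and $H<\infty$.

\textbf{Strength.}
Let $h$ be the minimum over players of the strength of the player's best probe. Since $|\sqrt q-\sqrt{q'}|\ge|q-q'|/2$, the shift probes give $h\ge\rho/2$.

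Now let $e$ be a most attractive item. Under the ignored rule, its first repeat probe has $q^0=0$ and $q^1=(1-v_1w(e+u_i))w_{\max}$. Under the consistent rule, its second has $q^0=0$ and $q^1=(1-w(e+u_i))w_{\max}$. Thus $h^2\ge\gamma w_{\max}$. Since $f^\star\le\min\{1,Kw_{\max}\}$,
\begin{equation}\label{eq:H}
f^\star/h^2\le H .
\end{equation}

\textbf{Decoding.}
Consider an ideal run in which every receiver is told the true bit at the end of its transmission. In this run the players are always synchronized. Given the past, each block shows each player $n$ independent sessions of one list.

Let $G$ be the event that, for every player and every completed block, the square root of the observed frequency is within $r_n$ of the square root of the true probability. There are at most $T$ blocks. Lemma~\ref{lem:sqrt} gives $\PP(G^c)\le2MT\exp(-\lambda)=1/T$.

On $G$, all contrasts for a bit $0$ are at most $2r_n$, so it is decoded correctly. For a bit $1$, each contrast is within $2r_n$ of the strength of its probe. Apart from the tests, a $1$ is sent only on a set containing a probe whose test contrast exceeded $6r_n$. That probe has strength above $4r_n$, so every receiver decodes $1$. By induction, the real and ideal runs coincide on $G$.

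\textbf{Cost.}
On $G$, a test succeeds as soon as $8r_n<h$. Every block length is therefore at most $n^\star=128\lambda/h^2$.

For one player, calibration takes $O(Nn^\star\ln N)$ rounds, including the name of the probe. Its $O(KN\ln^3T)$ later bits take at most $2n^\star$ rounds each. Every round costs at most $f^\star$. By \eqref{eq:H}, the total cost for all players is $O(HMKN\ln^4T)$.

The other rounds of the ideal run form an initial part of the run in Lemma~\ref{lem:central}. The event $G^c$ adds at most one to the expected regret. This proves the bound.

Without repeat probes we still have $h\ge\rho/2$, and every list in the ideal run is a ranking. This proves the second statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:log}}

\begin{proof}
Before calibration, run stages $n=1,2,4,\dots$ for as long as their total length stays at most $\Psi_M$. In stage $n$, player~1 sends one bit on its $N$ shift probes with block length $n$. The $A^0$ blocks come first, and they give each player an estimate of every $w(e)$.

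Player~1 sends $1$ exactly when consecutive values among its $K+1$ largest estimates all differ by more than $12r_n$. After a $1$, each player sorts its own estimates and plays its part of the resulting ranking until the horizon. If no $1$ is sent, the team continues with the policy of Theorem~\ref{thm:C}.

Include these blocks in the ideal run and in $G$. We may take $\Delta\ge0$ to be the smallest gap among the $K+1$ largest attraction probabilities. On $G$, all estimates are within $2r_n$ of the truth, and so are their order statistics.

If a $1$ is sent, then $\Delta>8r_n$. The shift probe of the best item then has strength above $4r_n$, so all players decode $1$. They also all sort the top $K$ items correctly, and incur no further regret. The opening phase thus adds at most $\Psi_M$ to the bound of Theorem~\ref{thm:C}.

If $\Delta>0$, a $1$ is sent as soon as $16r_n<\Delta$. This holds at some $n\le512\lambda/\Delta^2$. The stages up to that one take at most $4Nn\le2048N\lambda/\Delta^2$ rounds, which is within the budget by hypothesis. The event $G^c$ adds at most one.
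\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
A centralized learner can simulate the players, so we consider only that learner. We use Pinsker's inequality and the chain rule for relative entropy~\cite[Chs.~14--15]{book}. By the chain rule, the divergence between two instances is at most the sum over coins of the expected number of tosses times the divergence of one toss. We also use $\kl(q,q')\le(q-q')^2/(q'(1-q'))$.

Put $p=F/(8K\vb)\in[1/(8K),1/8]$. In all the instances below, one fixed item has attraction $0$ and all others have attraction in $[p,2p]$. Hence $\rho\ge p$, $w_{\max}\le1/4$ and $f^\star\le1/4$. Let $\Lambda(A)=-\ln(1-f(A))$. By convexity,
\begin{equation}\label{eq:lin}
f^\star-f(A)\ge\tfrac34\bigl(\Lambda(A^\star)-\Lambda(A)\bigr).
\end{equation}
For a ranking, $\Lambda(A)=\sum_k\psi(v_k,w(a_k))$, where $\psi(v,w)=-\ln(1-vw)$. For a list with repeats, $\Lambda(A)=0$.

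\textbf{Finding the items.}
Let every $v_k$ equal $\vb$. Put $N'=N-1$, $q=K/N'\le1/2$, and
\[
\delta^2=\frac{N'}{200\,mpKT}\le1 .
\]
Place each nonzero item in a set $S$ independently with probability $q$. Items in $S$ have attraction $p(1+\delta)$, and the other nonzero items have attraction $p$.

A list containing $j$ distinct items of $S$ satisfies
\[
\Lambda(A^\star)-\Lambda(A)\ge\vb p\delta\bigl(\min\{|S|,K\}-j\bigr).
\]
For lists with repeats this follows from $\Lambda(A^\star)\ge K\vb p$. For integers $s\ge0$ we have $\min\{s,K\}\ge K(1-(1-1/K)^s)$. Therefore
\[
\E\min\{|S|,K\}\ge K\bigl(1-(1-1/N')^{N'}\bigr)\ge0.63K .
\]

For a nonzero item $e$, let $Y_e\le T$ count the rounds in which it is listed. Let $n_e\ge Y_e$ count the slots it occupies over all rounds, so $\sum_en_e\le KT$. Let $d_e$ be the total variation distance between the laws of the history given $e\notin S$ and given $e\in S$.

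The rest of $S$ has the same distribution under both conditions. By joint convexity, the relative entropy between the two laws is at most
\[
2mp\delta^2\,\E[n_e\mid e\notin S]\le4mp\delta^2\,\E n_e .
\]
Pinsker's and Jensen's inequalities give
\[
\frac1{N'}\sum_ed_e\le\sqrt{2mp\delta^2KT/N'}=\frac1{10}.
\]
Since $\E[Y_e\mid e\in S]\le\E Y_e+Td_e$, we obtain
\[
\E\sum_{e\in S}Y_e\le q\sum_e(\E Y_e+Td_e)\le0.6KT .
\]
By \eqref{eq:lin}, the average regret is at least
\[
\tfrac34\cdot0.03\,K\vb p\delta T\ge c\sqrt{F\vb NT/m}.
\]
This holds even when $v$ is known, and proves the theorem for $\kappa=0$.

\textbf{Ordering the slots.}
Let $J=\lfloor K/2\rfloor$. Call $J$ fixed nonzero items \emph{good} and give them attraction $2p$. The other nonzero items have attraction $p$. Now put
\[
\delta^2=\frac{1}{128\,mp\vb T}=\frac{K}{16mFT}\le\frac1{16}.
\]
In each pair of slots $\{2j-1,2j\}$, $j\le J$, choose a \emph{high} slot uniformly and independently. The other slot is \emph{low}. Their termination probabilities are $\vb(1+\delta)/2$ and $\vb(1-\delta)/2$. If $K$ is odd, let $v_K=0$.

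Call a pair \emph{wrong} if its first slot is high and holds no good item, or is low and holds a good item. A ranking with $g$ good items in high slots has at most $2(J-g)$ wrong pairs. Since $\partial_v\partial_w\psi=(1-vw)^{-2}\ge1$, it also satisfies
\[
\Lambda(A^\star)-\Lambda(A)\ge\vb p\delta(J-g).
\]
By \eqref{eq:lin}, each wrong pair costs at least $\frac38\vb p\delta$. This is also true for lists with repeats, because $\Lambda(A^\star)\ge J\vb p$.

In a session, the coin of a slot is tossed with probability at most $2p$. The divergence between the high and low coins, in either direction, is at most $16\vb\delta^2$. Reversing one pair therefore changes the law of the history by relative entropy at most $64mTp\vb\delta^2=1/2$, and by total variation at most $1/2$.

For any list, the pair is wrong under exactly one of its two orientations. So in every round each pair is wrong with probability at least $1/4$. The average regret is at least
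\[
\tfrac{3}{32}J\vb p\delta T\ge c\sqrt{FKT/m}.
\]
The larger of the two bounds is at least $c\,\Psi_m$ with $\kappa=K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fresh}}

\begin{proof}
Let $v_1=v_2=\vb$, let all other $v_k$ be zero, and put $\delta^2=\ln T/(16MKT)$. In instance~0 every attraction probability is $1/4$. Instance $j\in\{1,2\}$ raises those of the items $0$ and $u_j$ to $(1+\delta)/4$. In instance $j$, a list that does not have these two items in its first two slots costs at least $\vb\delta/8$.

Let $G^1_t$ be the event that each of players $2,\dots,M$ uses equal local items in slots 1 and~2 in round $t$. Let $G^2_t$ be the same event for player~1. Optimal play in instance $j$ requires $G_t^j$.

Suppose that the regret is below $\vb\delta T/64$ in both instances 1 and~2, since otherwise we are done. Let $\omega$ be all the shared and private randomness of the policy, and draw $t$ uniformly from $[T]$. In instance $j$, the event $G^j_t$ fails with probability below $1/8$. By Markov's inequality, with probability at least $1/2$ over $(\omega,t)$,
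\[
\PP_j(G^j_t\mid\omega)\ge1/2\qquad\text{for both }j=1,2 .
\]

Fix such a pair $(\omega,t)$. Given $\omega$, the relative entropy of $\PP_j$ with respect to $\PP_0$ is at most $MKT\delta^2=(\ln T)/16$. Data processing and $\kl(q,q')\ge q\ln(1/q')-\ln2$ give
\[
\PP_0(G_t^j\mid\omega)\ge T^{-1/8}/4 .
\]

In instance~0, under the fresh rule, the law of the feedback does not depend on the list. The players' histories are therefore independent given $\omega$, and so are $G^1_t$ and $G^2_t$. When both occur, an item is repeated, which costs $f^\star\ge\vb/4$. The regret in instance~0 is thus at least $\vb T^{3/4}/128$. This exceeds $c'\sqrt{T\ln T}$ for large $T$.
\end{proof}

\end{document}
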